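# A short proof of the bounds on full treatment effects with movers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nibbering and Oosterveen (2023) bound the local average full treatment effect (LAFTE) of a two-part program using one binary instrument. This paper proves their theorem, under the same assumptions, without decomposing first stages and reduced forms by complier type. One cancellation evaluates every term in the bounds, and the theorem is then the difference of two chains of inequalities. The chains also show that every value between the bounds is attainable, and they apply to programs with any number of parts.

## 1 Introduction

This paper gives a short proof of the main theorem of Nibbering and Oosterveen (2023), henceforth NO. The theorem concerns a program with two parts, such as two years of insurance coverage, and a randomized offer to take it. Some individuals respond to the offer in one part only. Because of these movers, an instrumental variable (IV) estimand need not equal the effect of the whole program. NO bound that effect for the compliers when the offer reaches the second part only through the first.

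The original proof runs through Appendices A, C, and D of NO. It expands the treatments and the outcome as polynomials in binary variables. It then decomposes by complier type the first stages and the effects of the instrument on four outcome variables. A fifth effect, needed for the upper bound, is recovered from these four by inclusion and exclusion. Many potential outcomes enter these calculations only to cancel later.

The proof below avoids these calculations. A complier can be fully treated only with the offer, and entirely untreated only without it. Each term of the upper bound therefore involves compliers from a single arm of the experiment and can be read off directly. Four comparisons of means finish the proof. These comparisons also appear in NO, so the saving lies in the work that precedes them. No lemma of NO and no other identification result is invoked. The comparison is with the June 2023 version of NO, which contains the only proof of the theorem that I know. I have not examined later versions.

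The argument draws on three lines of earlier work. First, the cancellation of non-compliers is due to Imbens and Angrist (1994). Imbens and Rubin (1997) and Abadie (2002) recover complier outcomes one arm at a time, the latter by multiplying a function of the outcome by a treatment indicator. I use the same device with the indicators of full treatment and of no treatment.

Second, the second part of the program can be treated as an outcome of the first, as is familiar from mediation analysis. Kwon and Roth (2024) use the distribution of outcome and mediator among compliers to test mechanisms. Liang and Wu (2025) bound direct and indirect effects under the same exclusion restriction as NO. For an irreversible treatment, Ferman and Tecchio (2025, Remarks 4 and 5) obtain the same lower bound as NO from a sign restriction on treatment effects.

Third, monotone treatment response and selection come from Manski (1997) and Manski and Pepper (2000). The first of the two chains below is the Manski–Pepper bound for a binary treatment, applied to the second part among compliers who receive the offer. Flores and Flores-Lagunes (2013) impose related restrictions on the means of compliance groups.

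Section 2 sets out the model. Section 3 states the theorem and two supplementary results, and Section 4 concludes. Appendix A proves the theorem, and Appendices B and C prove the supplements.

## 2 Instrumental variables with two treatment parts

### 2.1 Model and assumptions

We observe a binary instrument $Z$ with $0<\mathbb P[Z=1]<1$, binary indicators $D_1,D_2$ for the two parts, and an outcome $Y$. They are generated from potential variables by
$$
D_1=D_1(Z),\qquad D_2=D_2(Z,D_1),\qquad Y=Y(Z,D_1,D_2).
$$
Potential outcomes are integrable. Write $D_\land=D_1D_2$, $D_\lor=D_1+D_2-D_1D_2$, and $\Delta\mathbb E[X|Z]=\mathbb E[X|Z=1]-\mathbb E[X|Z=0]$. The following are Assumptions 2.1–2.3 and 3 of NO.

**Assumption 1** (Instrument).

1. (Independence) For each $z,d_1,d_2$, the vector $(Y(z,d_1,d_2),D_1(z),D_2(z,d_1))$ is independent of $Z$.
2. (Relevance) $\Delta\mathbb E[D|Z]>0$ for each $D\in\{D_1,D_2,D_\land,D_\lor\}$.
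3. (Monotonicity) Both $D_1(z)$ and $D_2(z,D_1(z))$ are nondecreasing in $z$.

**Assumption 2** (Double exclusion). Neither $Y(z,d_1,d_2)$ nor $D_2(z,d_1)$ depends on $z$. They are written $Y(d_1,d_2)$ and $D_2(d_1)$.

### 2.2 Compliers and the parameter of interest

The compliers $C$ are the individuals for whom the instrument changes at least one treatment part. The LAFTE is $\mathbb E[Y(1,1)-Y(0,0)|C]$.

By double exclusion, the second part changes only if the first does. Monotonicity then gives $C=\{D_1(0)=0,\ D_1(1)=1\}$, and $D_2(1)\ge D_2(0)$ on $C$. The three groups in Table 1 therefore partition $C$.

**Table 1: Treatment received by the compliers**

| Group | Notation in NO | $(D_1,D_2)$ if $Z=0$ | $(D_1,D_2)$ if $Z=1$ |
|---|---|---|---|
| $F$ | $\{C_1,C_2\}$ | $(0,0)$ | $(1,1)$ |
| $N$ | $\{C_1,N_2\}$ | $(0,0)$ | $(1,0)$ |
| $A$ | $\{C_1,A_2\}$ | $(0,1)$ | $(1,1)$ |

*Notes: $F$ contains the full compliers. The movers in $N$ never take the second part, and those in $A$ always take it.*

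Throughout, a hypothesis that conditions on a group of probability zero is vacuous.

## 3 Full treatment effects under double exclusion

### 3.1 Bounds on the LAFTE

Define the observable quantities
$$
L=\frac{\Delta\mathbb E[Y|Z]}{\Delta\mathbb E[D_1|Z]},\qquad
U=\frac{\Delta\mathbb E[D_\land Y|Z]}{\Delta\mathbb E[D_\land|Z]}+\frac{\Delta\mathbb E[(1-D_1)(1-D_2)Y|Z]}{\Delta\mathbb E[D_1|Z]}. \tag{1}
$$

**Theorem 1** (Bounds on the LAFTE; NO, Theorem 1). *Let Assumptions 1 and 2 hold, together with*

- *monotone treatment response (MTR):* $\mathbb E[Y(1,1)-Y(1,0)|N]\ge0$ *and* $\mathbb E[Y(0,1)-Y(0,0)|A]\ge0$;
- *monotone treatment selection (MTS):* $\mathbb E[Y(1,1)|G]\ge\mathbb E[Y(1,1)|N]$ *for* $G=F,A$;
- *positive response:* $\mathbb E[Y(0,0)|A]\ge0$.

*Then*
$$
L\le\mathbb E[Y(1,1)-Y(0,0)|C]\le U.
$$

Appendix A gives the proof.

Table 1 explains the result. Of the outcomes that enter the LAFTE, the experiment misses only $Y(1,1)$ on $N$ and $Y(0,0)$ on $A$. The lower bound fills both gaps with the outcomes these movers do reveal. The upper bound fills the first with the mean of $Y(1,1)$ among the other compliers, and the second with zero.

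### 3.2 Sharpness

NO call the bounds sharp because both equal the LAFTE when there are no movers. This is immediate from Appendix A, where every inequality is an equality if $\mathbb P[N]=\mathbb P[A]=0$. Filling the two gaps as just described also gives sharpness when movers are present.

**Proposition 1** (Every value is attained). *Suppose a model satisfies the hypotheses of Theorem 1. For each $t\in[L,U]$, some model satisfies the same hypotheses, has the same distribution of $(Z,D_1,D_2,Y)$, and has LAFTE equal to $t$.*

Appendix B gives the construction. It introduces no new outcome value other than zero, so it also applies when outcomes must lie in $\{0,1\}$.

### 3.3 Programs with more parts

In their conclusion, NO suggest handling longer programs by introducing further mover types. For the bounds in (1), two events suffice whatever the length of the program.

Let $D^z\in\{0,1\}^K$ be the treatment path under $Z=z$, and let $Y(d)$ be the integrable potential outcome of path $d$. Put $Y^z=Y(D^z)$. We observe $Z$, $D=D^Z$, and $Y=Y^Z$. With $\mathbf 1$ for full treatment and $\mathbf 0$ for none, set
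$$
C=\{D_1^0=0,\ D_1^1=1\},\qquad N=C\cap\{D^1\ne\mathbf 1\},\qquad A=C\cap\{D^0\ne\mathbf 0\}.
$$
Define $L$ and $U$ by (1), with $D_\land=\prod_kD_k$ and with $\prod_k(1-D_k)$ in place of $(1-D_1)(1-D_2)$.

**Corollary 1** (Any number of parts). *Suppose that $Z$ is independent of the vector of potential variables, that $D^1=D^0$ outside $C$, and that $\Delta\mathbb E[D_\land|Z]>0$. If*
$$
\mathbb E[Y^1|N]\le\mathbb E[Y(\mathbf 1)|N]\le\mathbb E[Y(\mathbf 1)|C\setminus N]
\quad\text{and}\quad
\mathbb E[Y^0|A]\ge\mathbb E[Y(\mathbf 0)|A]\ge0,
$$
*then $L\le\mathbb E[Y(\mathbf 1)-Y(\mathbf 0)|C]\le U$.*

See Appendix C for the proof. Here $N$ and $A$ may overlap, and only the first part has to be monotone in the instrument.

## 4 Conclusion

Under double exclusion, compliers reveal the outcome of full treatment in one arm of the experiment and the outcome of no treatment in the other. Working with each arm separately yields the bounds of NO in a few lines. It also shows that they cannot be narrowed without further assumptions, and that their form does not depend on the number of treatment parts.

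## A Proof of Theorem 1

For $X=h(D_1,D_2,Y)$, let $X^z$ be its value when the instrument is set to $z$. It is the sum over $d_1,d_2$ of the terms $h(d_1,d_2,Y(d_1,d_2))\,1_{\{D_1(z)=d_1,\,D_2(d_1)=d_2\}}$, each independent of $Z$. Hence $\mathbb E[X|Z=z]=\mathbb E[X^z]$. Outside $C$ the instrument changes neither the treatment nor the outcome, so
$$
\Delta\mathbb E[X|Z]=\mathbb E[(X^1-X^0)1_C]. \tag{2}
$$

A complier is fully treated exactly when $z=1$ and the complier is not in $N$. A complier is untreated exactly when $z=0$ and the complier is not in $A$. For the five variables in (1), the integrand in (2) is therefore as follows:

| $X$ | $D_1$ | $Y$ | $D_\land$ | $D_\land Y$ | $(1-D_1)(1-D_2)Y$ |
|---|---|---|---|---|---|
| $(X^1-X^0)1_C$ | $1_C$ | $(Y^1-Y^0)1_C$ | $1_{C\setminus N}$ | $Y(1,1)1_{C\setminus N}$ | $-Y(0,0)1_{C\setminus A}$ |

The denominators in (1) are positive by relevance, and so
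$$
L=\mathbb E[Y^1|C]-\mathbb E[Y^0|C],\qquad
U=\mathbb E[Y(1,1)|C\setminus N]-\mathbb E[Y(0,0)1_{C\setminus A}|C]. \tag{3}
$$

Now
$$
\mathbb E[Y^1|C]\ \le\ \mathbb E[Y(1,1)|C]\ \le\ \mathbb E[Y(1,1)|C\setminus N], \tag{4}
$$
$$
\mathbb E[Y^0|C]\ \ge\ \mathbb E[Y(0,0)|C]\ \ge\ \mathbb E[Y(0,0)1_{C\setminus A}|C]. \tag{5}
$$

The left inequalities follow from MTR. Within $C$, the outcome $Y^1$ differs from $Y(1,1)$ only on $N$, where it is $Y(1,0)$, and $Y^0$ differs from $Y(0,0)$ only on $A$, where it is $Y(0,1)$. The right inequality in (4) follows from MTS, because removing the group with the lowest mean cannot lower the average. The right inequality in (5) is positive response.

Subtracting (5) from (4) and using (3) proves the theorem. ∎

## B Proof of Proposition 1

The identity $\mathbb E[X|Z=z]=\mathbb E[X^z]$ holds for every bounded measurable $h$. The observed distribution is thus determined by the law of $Z$ and the two laws of $(D_1^z,D_2^z,Y^z)$, $z=0,1$.

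In each model below, the potential treatments are those of the given model, and $Z$ is drawn from its original law independently of everything else. Independence, monotonicity, and double exclusion then hold by construction. Relevance holds once the observed distribution is shown to be unchanged.

*Lower endpoint.* Replace $Y(1,1)$ by $Y(1,0)$ on $N$, and $Y(0,0)$ by $Y(0,1)$ on $A$. The replaced outcomes are never observed, so the observed distribution is unchanged. MTR now holds with equality. By MTR in the original model, the mean of $Y(1,1)$ on $N$ has not risen and the mean of $Y(0,0)$ on $A$ has not fallen. Hence MTS and positive response still hold. The left inequalities in (4) and (5) are equalities, so the LAFTE is $L$.

*Upper endpoint.* Start again from the original model. Let $V$ be independent of all potential variables and have the law of $Y(1,1)$ given $C\setminus N$. Replace $Y(1,1)$ by $V$ on all of $C$, and $Y(0,0)$ by zero on $A$.

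The second change is never observed. The first is observed only on $C\setminus N$ with $z=1$, where the treatment is $(1,1)$ and the outcome keeps its conditional law. The observed distribution is again unchanged.

MTS and positive response now hold with equality. By these two conditions in the original model, the mean of $Y(1,1)$ on $N$ has not fallen and the mean of $Y(0,0)$ on $A$ has not risen. Hence MTR still holds. The right inequalities in (4) and (5) are equalities, so the LAFTE is $U$.

*Intermediate values.* Let an independent coin select the upper model with probability $\lambda\in[0,1]$ and the lower model otherwise. This preserves the observed distribution. The groups are the same in both models, so each group mean is the corresponding convex combination. All hypotheses therefore hold, and the LAFTE is $(1-\lambda)L+\lambda U$. ∎

## C Proof of Corollary 1

Independence and the equality $D^1=D^0$ outside $C$ give (2) for functions of $(D,Y)$. On $C$ we have $D_1^z=z$. A complier is thus fully treated exactly when $z=1$ and the complier is not in $N$, and untreated exactly when $z=0$ and the complier is not in $A$.

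This gives (3) with $Y(\mathbf 1)$ and $Y(\mathbf 0)$ in place of $Y(1,1)$ and $Y(0,0)$. The denominators satisfy $\mathbb P[C]\ge\mathbb P[C\setminus N]=\Delta\mathbb E[D_\land|Z]>0$. Since $Y^1=Y(\mathbf 1)$ on $C\setminus N$ and $Y^0=Y(\mathbf 0)$ on $C\setminus A$, the four assumed inequalities give the four inequalities in (4) and (5). Subtracting (5) from (4) completes the proof. ∎
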